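# AQL: Additive Q-learning for Restless Bandits and its Critical Discount Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The QWI algorithm learns Whittle indices with two timescales and one Q-table per state. Its advantage over ordinary Q-learning has been attributed to its use of the decomposition into projects. We ask what ordinary Q-learning does when it is given the same decomposition, so that the joint Q-function is a sum over projects. We consider $N$ identical projects whose states are sampled independently in a simulator. The iterates are almost surely bounded for every discount factor $\gamma$, and they converge almost surely for $\gamma<1/2$ and for all restart problems. For generic indexable problems and large $N$ there is a unique equilibrium. Up to a constant for each action, it is exponentially close to one of QWI's tables. Our main result is that this equilibrium is stable for all such problems if and only if $\gamma\le\gamma^*=0.649138\ldots$, the smallest positive double zero of a power series with constant term 1 and coefficients in $[-1,1]$. With Gaussian reward noise and $\gamma\le\gamma^*$, the algorithm converges with positive probability from every initial table. For each $\gamma>\gamma^*$ there is an indexable problem on which, for large $N$, it almost surely fails to converge.

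## 1. INTRODUCTION

A Restless Multi-Armed Bandit Problem (RMABP) is a Markov decision process made of $N$ projects that interact only through a limit on how many are active. Its state space grows exponentially with $N$. Whittle [1] proposed to put a price on the limit, solve each project separately, and rank states by the price at which both actions are equally good. For the average reward, the resulting policy is asymptotically optimal when its mean-field dynamics have a global attractor, and it can fail to be so otherwise [2, 3].

When the model is unknown, the indices can be learned. Robledo, Borkar, Ayesta and Avrachenkov [4, 5], building on [6], introduced QWI for the discounted criterion. It runs one copy of Q-learning for each state and adjusts the price of each copy on a slower timescale. In their experiments QWI outperforms tabular and neural Q-learning on the joint problem, and they credit this to its use of the decomposition into projects. Their comparison leaves a question open. Is the decomposition enough, or is the machinery for prices also needed?

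The direct way to give Q-learning the decomposition is to write the joint Q-function as a sum over projects. In multi-agent learning this is known as value decomposition [7]. Wang et al. [8] computed its least-squares update, and showed that for general multi-agent problems the fitted iteration can diverge to infinity and have no fixed point. They also obtained local guarantees for nearly on-policy data. Chen and Peng [9] bounded the error of decomposing the value of a fixed index policy in an RMABP. These results do not say whether the learning algorithm converges on an RMABP, or to what.

In this paper we answer the question for identical projects sampled independently in a simulator. The algorithm, which we call AQL, generates a price by itself, and it never diverges to infinity. For generic indexable problems with many projects, the price at its equilibrium corresponds to the Whittle index of one state. Indexability, however, does not make this equilibrium stable. Stability is decided by the complex zeros of one power series, and it is guaranteed exactly up to the discount factor $0.649138\ldots$. This constant is known from the study of Bernoulli convolutions [10, 11]. The discount factor $0.8$ used in [4] lies above it.

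## 2. RESTLESS MARKOVIAN BANDITS

### 2.1 Problem formulation and relaxation

There are $N$ identical projects with finite state space $\mathcal S$, rewards $r(s,a)$ and transition matrices $P_a=(p(j|s,a))$, where $a=1$ is active and $a=0$ is passive. Given the actions, the projects move independently. Exactly $M$ projects are active at each step, $1\le M<N$, and rewards are discounted by $\gamma\in(0,1)$.

A *table* is a function $Q$ on $\mathcal S\times\{0,1\}$, and we write $\Delta_Q(s)=Q(s,1)-Q(s,0)$. Whittle's relaxation pays a subsidy $\lambda$ for passivity. The optimal table $Q_\lambda$ of one project is the unique solution of

$$Q_\lambda(s,a)=r(s,a)+(1-a)\lambda+\gamma\sum_j p(j|s,a)\max_b Q_\lambda(j,b). \tag{1}$$

### 2.2 Whittle index

Let $g_s(\lambda)=\Delta_{Q_\lambda}(s)$. This function is continuous and tends to $\mp\infty$ as $\lambda\to\pm\infty$. We call the project *indexable* if each $g_s$ has exactly one zero. This zero is the Whittle index $\lambda^*(s)$. The table that QWI learns for the reference state $x$ is $Q^x=Q_{\lambda^*(x)}$.

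Fix $x$ and let $B=\{s:\lambda^*(s)<\lambda^*(x)\}$. Let $\pi$ be the policy that is passive exactly on $B$, with transition matrix $P_\pi$. For complex $|u|<1$, define

$$W_x(u)=1+\sum_{k\ge1}w_ku^k,\qquad w_k=\big(p(\cdot|x,0)-p(\cdot|x,1)\big)P_\pi^{k-1}\mathbf 1_B. \tag{2}$$

Each $w_k$ is a difference of two probabilities, so $|w_k|\le1$. The number $W_x(\gamma)$ is the marginal work of Niño-Mora [12].

For $\lambda$ slightly below $\lambda^*(x)$ the policy $\pi$ is optimal, and its value has slope $(I-\gamma P_\pi)^{-1}\mathbf 1_B$ in $\lambda$. There $g_x$ is affine with slope $-W_x(\gamma)$. It is also positive there and vanishes at $\lambda^*(x)$. Hence indexability implies

$$W_x(\gamma)>0. \tag{3}$$

## 3. AQL ALGORITHM DESCRIPTION

AQL keeps one table $Q$ and approximates the joint Q-function by $\sum_iQ(s^i,a^i)$. The greedy action activates the $M$ projects with the largest $\Delta_Q(s^i)$.

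Fix a distribution $\mu$ on $\mathcal S$ with full support. At step $n$, independently of the past, we draw i.i.d. states $S_n^1,\dots,S_n^N$ from $\mu$. We activate a uniformly random set of $M$ projects, giving actions $A_n^i$, and simulate the next states $X_n^i$. We observe the total reward $R_n=\sum_ir(S_n^i,A_n^i)+\xi_n$, where $\xi_n$ is independent centred Gaussian noise of variance $\sigma^2\ge0$. The temporal difference is

$$\delta_n=R_n+\gamma\max_{b\in\{0,1\}^N:\ \sum_ib^i=M}\ \sum_iQ_n(X_n^i,b^i)-\sum_iQ_n(S_n^i,A_n^i).$$

Let $Y_n(s,a)$ count the projects with $(S_n^i,A_n^i)=(s,a)$, and put $N_1=M$, $N_0=N-M$. The update is

$$Q_{n+1}=Q_n+\alpha(n)\,\delta_n\,v_n,\qquad v_n(s,a)=\frac{Y_n(s,a)}{N_a\,\mu(s)}. \tag{4}$$

The steps are deterministic and positive, with $\sum_n\alpha(n)=\infty$ and $\sum_n\alpha(n)^2<\infty$. The denominator in (4) is the mean of $Y_n(s,a)$. For uniform $\mu$ and $M=N/2$ it is constant, and (4) is standard Q-learning with linear features.

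Adding constants $c_a$ with $N_0c_0+N_1c_1=0$ to the two columns of $Q$ does not change the joint Q-function. We may therefore assume that $Q_0$ lies in

$$H=\{Q:\ \mu Q(\cdot,0)=\mu Q(\cdot,1)\}.$$

Both columns of $v_n$ have $\mu$-mean 1, so (4) preserves $H$. An *equilibrium* is a point of $H$ at which the mean increment vanishes. We write $\Pi$ for the map that subtracts from each column its $\mu$-mean. Let $\tau_a\le1$ be the largest total variation distance between two rows of $P_a$.

Our first result holds for all $N$, $M$, $\mu$ and $\sigma$, and does not require indexability.

**PROPOSITION 3.1.** *For every $\gamma<1$, an equilibrium exists and $\sup_n|Q_n|<\infty$ a.s. If $\gamma(\tau_0+\tau_1)<1$, the equilibrium is unique and $Q_n$ converges to it a.s. This condition holds whenever $\gamma<1/2$. It holds for every $\gamma$ if all rows of $P_1$ are equal, as in a restart problem.*

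Now let $N\to\infty$ with $M/N\to\rho\in(0,1)$. The limiting distribution of the sampled next states is $m=(1-\rho)\mu P_0+\rho\mu P_1$. We call an instance *regular* if it is indexable and satisfies two genericity conditions.

**(G1)** No set $C\subseteq\mathcal S$ has $m(C)=\rho$.

By (G1) there is a *marginal state* $x$, that is, a state with

$$m\{s:\lambda^*(s)>\lambda^*(x)\}<\rho<m\{s:\lambda^*(s)\ge\lambda^*(x)\}. \tag{5}$$

**(G2)** The numbers $g_s(\lambda^*(x))$, $s\in\mathcal S$, are distinct.

Let $\mathbb D_\gamma$ be the closed complex disc with diameter $[0,\gamma]$.

**PROPOSITION 3.2.** *Consider a regular instance with marginal state $x$. For all large $N$ there is a unique equilibrium $\bar Q$, and for some $c>0$,*

$$\Pi\bar Q=\Pi Q^x+O(e^{-cN}). \tag{6}$$

*If $\sigma>0$, the following also hold for all large $N$ and all admissible steps.*

*(a) Suppose $W_x$ has no zero in $\mathbb D_\gamma$. Then $Q_n\to\bar Q$ with positive probability from every $Q_0$. This probability tends to 1 as $|Q_0-\bar Q|+\sum_n\alpha(n)^2\to0$.*

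*(b) Suppose $W_x$ has a zero in the interior of $\mathbb D_\gamma$. Then, from every $Q_0$, almost surely $Q_n$ does not converge.*

By (6), the greedy policy of $\bar Q$ places above $x$ exactly the states with a larger Whittle index. Within the two groups it ranks states by $g_s(\lambda^*(x))$. Thus the equilibrium reproduces a single one of QWI's tables, and the sampling distribution decides which one.

Let $\gamma^*=0.649138\ldots$ be the root in $(0,1)$ of

$$2\gamma^5-8\gamma^2+11\gamma-4=0.$$

The following is our main result.

**PROPOSITION 3.3.** *If $\gamma\le\gamma^*$, every regular instance falls under case (a) of Proposition 3.2. For every $\gamma\in(\gamma^*,1)$ there is a regular instance, with uniform $\mu$ and $\rho=1/2$, that falls under case (b).*

Neural Q-learning usually freezes its target for many steps. The idealized form of this is the *fitted iteration*, in which $Q_{k+1}$ minimizes the mean squared temporal difference with $Q_k$ used inside the maximum. Freezing lowers the critical discount factor to $1/2$.

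**PROPOSITION 3.4.** *In the fitted iteration, $\Pi Q_k$ converges geometrically whenever $\gamma(\tau_0+\tau_1)<1$. For every $\gamma>1/2$ there is a regular instance on which, for all large $N$, its unique fixed point is linearly unstable.*

## 4. CONVERGENCE ANALYSIS

Let $H_0$ be the range of $\Pi$. We write each $Q\in H$ as $q+\ell\mathbf 1$, with $q=\Pi Q$ and $\ell\in\mathbb R$. With $\operatorname{sp}f=\max f-\min f$, set

$$\|Q\|=\operatorname{sp}Q(\cdot,0)+\operatorname{sp}Q(\cdot,1),\qquad \|Q\|_\vee=\max_a\operatorname{sp}Q(\cdot,a).$$

Both are unchanged by $\Pi$ and are norms on $H_0$. We write (4) as $Q_{n+1}=Q_n+\alpha(n)(h(Q_n)+\varepsilon_{n+1})$. Here $h$ is the mean increment and $\varepsilon_{n+1}$ is a martingale difference for the natural filtration $\mathcal F_n$.

### 4.1 The implicit subsidy

We drop the index $n$ of the sample. Let $\Lambda(Q)$ be the $M$-th largest of $\Delta_Q(X^2),\dots,\Delta_Q(X^N)$. This is the bid that project 1 must beat to be activated. Define

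$$U_Q(j)=\max\{Q(j,1),\,Q(j,0)+\Lambda(Q)\},$$

$$F(Q)(s,a)=r(s,a)+\gamma\sum_jp(j|s,a)\,E[U_Q(j)\mid A^1=a].$$

So $F$ is a single-project Bellman operator whose subsidy is random and is set by the other projects. Adding a constant to either column of $Q$ shifts $U_Q$ by a quantity independent of $j$, so $\Pi F=\Pi F\Pi$. The conditional expectation in the next lemma is the analogue of the regression formula in [8].

**LEMMA 4.1.** *There is a Lipschitz function $b:H_0\to\mathbb R$ such that*

$$h(q+\ell\mathbf 1)=\Pi F(q)-q+\big(b(q)-N(1-\gamma)\ell\big)\mathbf 1. \tag{7}$$

PROOF. By exchangeability, $h(Q)(s,a)=E[\delta\mid S^1=s,A^1=a]$. The best $M-1$ projects among $2,\dots,N$ can always be taken active in the maximum that defines $\delta$. The last place goes to project 1 or to the $M$-th best of the others. The maximum is therefore $U_Q(X^1)$ plus a function of $X^2,\dots,X^N$.

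Given $A^1$, the other projects are independent of $(S^1,X^1)$. Hence $h(Q)(s,a)-F(Q)(s,a)+Q(s,a)$ does not depend on $s$. This gives $\Pi h(Q)=\Pi F(q)-q$.

Both columns of $h(Q)$ have $\mu$-mean $E\delta$. Adding $\ell\mathbf 1$ to the table changes $\delta$ by $-N(1-\gamma)\ell$. Take $b(q)$ to be $E\delta$ at the table $q$. ∎

**LEMMA 4.2.** *For every sample, $\operatorname{sp}U_Q\le\|Q\|_\vee$ and $\operatorname{sp}(U_Q-U_{Q'})\le\|Q-Q'\|$. Consequently*

$$\|F(Q)\|_\vee\le\|r\|_\vee+\gamma\|Q\|_\vee,\qquad \|F(Q)-F(Q')\|\le\gamma(\tau_0+\tau_1)\|Q-Q'\|. \tag{8}$$

PROOF. The span of the maximum of two functions is at most the larger of their spans. This proves the first bound, whatever the value of $\Lambda$.

For the second, let $D=Q-Q'$ and let $I_a$ be the smallest interval containing the values of $D(\cdot,a)$. Order statistics are monotone and commute with translations. So $\theta=\Lambda(Q)-\Lambda(Q')$ lies between $\min\Delta_D$ and $\max\Delta_D$, and hence in $I_1-I_0$. Thus $I_1$ and $I_0+\theta$ intersect, and their union is an interval of length at most $\|D\|$. The number $U_Q(j)-U_{Q'}(j)$ lies between $D(j,1)$ and $D(j,0)+\theta$, so it belongs to this interval.

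Finally, (8) follows from convexity of the span and $\operatorname{sp}(P_af)\le\tau_a\operatorname{sp}f$. ∎

PROOF OF PROPOSITION 3.1. We use the theorem of Borkar and Meyn [13, Theorems 2.1 and 2.2]. It assumes that $h$ is Lipschitz and that $E[|\varepsilon_{n+1}|^2\mid\mathcal F_n]\le C(1+|Q_n|^2)$, both of which hold here. It has two conclusions.

- If $h_\infty(Q)=\lim_{t\to\infty}h(tQ)/t$ exists and the origin is globally asymptotically stable for $\dot Q=h_\infty(Q)$, the iterates are a.s. bounded.
- If in addition $\dot Q=h(Q)$ has a globally asymptotically stable equilibrium, they converge to it a.s.

By homogeneity, $h_\infty$ is the drift (7) for $r=0$. Its $q$-component satisfies

$$q(t)=e^{-t}q(0)+\int_0^te^{-(t-t')}\,\Pi F(q(t'))\,dt'.$$

By (8) and Gronwall's inequality, $\|q(t)\|_\vee\le e^{-(1-\gamma)t}\|q(0)\|_\vee$. The component $\ell$ solves a stable linear equation with forcing $O(\|q(t)\|)$. This proves boundedness.

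By (8), $\Pi F$ maps the ball $\|q\|_\vee\le\|r\|_\vee/(1-\gamma)$ into itself, and all its fixed points lie in this ball. Brouwer's theorem gives a fixed point. By (7), fixed points correspond one-to-one to equilibria.

If $\gamma(\tau_0+\tau_1)<1$, then $\Pi F$ is a contraction. The same Gronwall argument, applied to the distance from its fixed point, gives global asymptotic stability. ∎

### 4.2 Many projects

In this subsection and the next, the instance is regular. Define

$$\hat\lambda(Q)=\max\{t\in\Delta_Q(\mathcal S):\ m\{\Delta_Q\ge t\}>\rho\},$$

and let $F_\infty$ be $F$ with $\Lambda(Q)$ replaced by $\hat\lambda(Q)$. Lemma 4.2 holds for this replacement with the same proof.

Consider the event that, for every $C\subseteq\mathcal S$, at least $M$ of $X^2,\dots,X^N$ lie in $C$ if and only if $m(C)>\rho$. Given the actions, this count is a sum of independent indicators with mean $Nm(C)+o(N)$. By (G1) and Hoeffding's inequality, the event fails with conditional probability $O(e^{-cN})$. On the event, $\Lambda(Q)=\hat\lambda(Q)$ for all $Q$ at once. Lemma 4.2 therefore gives

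$$\Pi(F-F_\infty)\ \text{vanishes at }0\text{ and has Lipschitz constant }O(e^{-cN}). \tag{9}$$

**LEMMA 4.3.** *The only fixed point of $\Pi F_\infty$ is $q^*=\Pi Q^x$.*

PROOF. Let $\Pi F_\infty(Q)=\Pi Q$. After adding a constant to the passive column, we may assume $\hat\lambda(Q)=0$. Then, for some constants $c_0,c_1$,

$$Q(\cdot,a)=r(\cdot,a)+\gamma P_a\max_bQ(\cdot,b)+c_a.$$

Subtracting $c_1/(1-\gamma)$ from both columns turns this into (1) with $\lambda=c_0-c_1$. So every fixed point is $\Pi Q_\lambda$ for some $\lambda$ with $\hat\lambda(Q_\lambda)=0$. Conversely, every such $\Pi Q_\lambda$ is a fixed point.

By indexability, $g_s(\lambda)$ has the sign of $\lambda^*(s)-\lambda$. By (5), $\hat\lambda(Q_\lambda)$ then has the sign of $\lambda^*(x)-\lambda$. ∎

By (G2), there is an open ball $\mathcal U\subset H_0$ around $q^*$ on which the order of the numbers $\Delta_q(s)$ is constant. For each sample, this order determines the state that attains $\Lambda(q)$ and the maximizing actions. Thus $F$, $F_\infty$ and $b$ are affine on $\mathcal U$. Let $L_N$ and $L_\infty$ be the linear parts of $\Pi F$ and $\Pi F_\infty$ there. By (9), $L_N\to L_\infty$.

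**LEMMA 4.4.** *The eigenvalues of $L_\infty$ of modulus greater than $\gamma$ are the numbers $\gamma/u$, where $u$ ranges over the zeros of $W_x$ in the open unit disc.*

PROOF. On $\mathcal U$ we have $\hat\lambda(q)=\Delta_q(x)$, and the states below $x$ form $B$. Hence $L_\infty=\gamma\Pi PG$, where $Pf=(P_0f,P_1f)$ and

$$(GQ)(j)=\begin{cases}Q(j,0)+Q(x,1)-Q(x,0),&j\in B,\\ Q(j,1),&j\notin B.\end{cases}$$

The map $G$ sends tables with constant columns to constant functions, and $P$ does the reverse. On the corresponding quotient spaces, $PG$ and $GP$ have the same nonzero eigenvalues. Now

$$K:=GP=P_\pi+\mathbf 1_B\big(p(\cdot|x,1)-p(\cdot|x,0)\big).$$

Since $K\mathbf 1=\mathbf 1$, passing to the quotient removes only one copy of the eigenvalue 1. For $|u|<1$, the formula for a rank-one perturbation of a determinant gives

$$\det(I-uK)=\det(I-uP_\pi)\,W_x(u),$$

and the first factor is nonzero. ∎

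REMARK. Suppose that Whittle's policy is applied to a population vector $z$ in which $x$ is the partially activated state. The next mean population is

$$zP_\pi+\big(z(B)-1+\rho\big)\big(p(\cdot|x,1)-p(\cdot|x,0)\big)=zK+\text{const}.$$

So $K$ is the matrix of the mean-field dynamics studied in [3]. It acts on populations from one side and on learning errors from the other. When AQL is linearly unstable, the mean-field dynamics of Whittle's policy have an expanding direction in the region where $x$ is marginal.

### 4.3 Proof of Proposition 3.2

**The equilibrium.** The fixed points of $\Pi F$ lie in a compact set independent of $N$, on which $\Pi F\to\Pi F_\infty$ uniformly. By Lemma 4.3, they all lie in $\mathcal U$ for large $N$. By (3) and Lemma 4.4, $I-L_\infty$ is invertible. So for large $N$ the fixed point $\bar q$ is unique, and by (9),

$$\bar q-q^*=(I-L_N)^{-1}\Pi(F-F_\infty)(q^*)=O(e^{-cN}).$$

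This proves (6).

On a bounded neighbourhood $\mathcal N$ of $\bar Q$ we have $h(Q)=J(Q-\bar Q)$. By (7), $J$ is block triangular with diagonal blocks $L_N-I$ and $-N(1-\gamma)$. A nonzero $u$ lies in $\mathbb D_\gamma$ exactly when $\operatorname{Re}(\gamma/u)\ge1$, and in its interior exactly when the inequality is strict. By Lemma 4.4, for large $N$:

- in case (a), all eigenvalues of $J$ have negative real part;
- in case (b), some eigenvalue $\zeta$ of $J$ has positive real part.

We also note that the possible values of $v_n$ span $H$. Moving one project with action $a$ from $s$ to $s'$ changes column $a$ by a multiple of $\mathbf 1_{s'}/\mu(s')-\mathbf 1_s/\mu(s)$. These differences span $H_0$, and $v_n\notin H_0$.

**Case (a).** Let $\Phi$ be a positive definite quadratic Lyapunov function for $J$, centred at $\bar Q$. Choose $\eta>0$ with $\{\Phi\le\eta\}\subset\mathcal N$. On this set,

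$$E[\Phi(Q_{n+1})\mid\mathcal F_n]\le(1-c_1\alpha(n))\Phi(Q_n)+C\alpha(n)^2,$$

with positive constants that do not depend on the steps. Start at time $k$ and stop when $\Phi$ exceeds $\eta$. Then $\Phi(Q_n)+C\sum_{i\ge n}\alpha(i)^2$ is a nonnegative supermartingale. If it is never stopped, then a.s. $\Phi(Q_n)$ converges and $\sum_n\alpha(n)\Phi(Q_n)<\infty$, so the limit is 0. The maximal inequality gives

$$\Pr(Q_n\to\bar Q\mid\mathcal F_k)\ge1-\eta^{-1}\Big(\Phi(Q_k)+C\sum_{i\ge k}\alpha(i)^2\Big). \tag{10}$$

Taking $k=0$ proves the second assertion of (a).

For the first, take $k$ large. With positive probability, the $\dim H$ directions $v_n$ just before time $k$ form a basis of $H$. Condition on their samples of states and actions, and on the earlier history. The corresponding $\delta_n$ then have an everywhere positive joint density, since each is $\xi_n$ plus a function of the preceding ones. Hence $\Phi(Q_k)<\eta/2$ with positive probability, and (10) applies.

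**Case (b).** We give a direct form of the argument for avoidance of traps [14]. Since $Q_n$ is a.s. bounded, $\sum_n\alpha(n)\varepsilon_{n+1}$ converges a.s. Any limit of $Q_n$ is therefore a zero of $h$, and so equals $\bar Q$. It suffices to show that each event $\mathcal E_k=\{Q_n\in\mathcal N\text{ for all }n\ge k\}$ is null.

Let $f\ne0$ be a complex linear form on $H$ with $fJ=\zeta f$. Put

$$\Gamma_n=\prod_{i<n}(1+\alpha(i)\zeta),\qquad Z_n=f(Q_n-\bar Q)/\Gamma_n.$$

Then $|\Gamma_n|\ge1$ and $|\Gamma_n|\to\infty$. Let $e_{n+1}=f(\varepsilon_{n+1})$ if $Q_n\in\mathcal N$, and $e_{n+1}=\xi_n$ otherwise. These martingale differences have uniformly bounded conditional fourth moments. Their conditional variances are at least $\sigma^2\min\{1,E|f(v_n)|^2\}$. This is a positive constant, because the values of $v_n$ span $H$. Define

$$T_n=\sum_{i\ge n}\frac{\alpha(i)e_{i+1}}{\Gamma_{i+1}},\qquad t_n=\sum_{i\ge n}\frac{\alpha(i)^2}{|\Gamma_{i+1}|^2}.$$

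On $\mathcal E_k$ we have $Z_{i+1}-Z_i=\alpha(i)e_{i+1}/\Gamma_{i+1}$ for $i\ge k$, and $Z_i\to0$. Hence $Z_n+T_n=0$ on $\mathcal E_k$ for every $n\ge k$. On the other hand, orthogonality and Burkholder's inequality give

$$E[|Z_n+T_n|^2\mid\mathcal F_n]\ge c_2(|Z_n|^2+t_n),\qquad E[|Z_n+T_n|^4\mid\mathcal F_n]\le C_2(|Z_n|^2+t_n)^2.$$

By Cauchy–Schwarz, $\Pr(Z_n+T_n\ne0\mid\mathcal F_n)\ge c_2^2/C_2$. Thus $\Pr(\mathcal E_k\mid\mathcal F_n)\le1-c_2^2/C_2$ for all $n\ge k$. Lévy's zero–one law gives $\Pr(\mathcal E_k)=0$. ∎

### 4.4 The critical discount factor

For $z>1$, let

$$\psi(z)=4z^3-3z^2-2z-1-(z-1)^{-2}.$$

This function is strictly increasing. Clearing denominators shows that its zero is $z^*=1/\gamma^*$, and evaluation gives $1.54<z^*<1.541$.

The real case of the next lemma, and the extremal series used after it, come from the study of double zeros in [10, 11]. Non-real zeros on a given ray were studied in [15]. We need to exclude them from all of $\mathbb D_\gamma$, and we do so directly.

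**LEMMA 4.5.** *Let $W(u)=1+\sum_{k\ge1}w_ku^k$ with $w_k\in[-1,1]$. If $\gamma\le\gamma^*$ and $W(\gamma)>0$, then $W$ has no zero in $\mathbb D_\gamma$.*

PROOF. Suppose $u\in\mathbb D_\gamma$ is a zero, and write $z=1/u=t+iy=Re^{i\varphi}$. By conjugation we may take $y\ge0$. We have $t\ge1/\gamma\ge z^*$. Since $W$ has no zero in $|u|<1/2$, we also have $R\le2$, and so $y^2<1.63$.

*Case $y=0$.* On the real half-line $[z^*,\infty)$, the derivative of $z^4W(1/z)$ is at least $\psi(z)\ge0$. The function is positive at $1/\gamma$, hence at $t$. This is a contradiction.

For $y>0$, put $T=y^{-1}\sum_{k\ge1}R^{-k}|\sin k\varphi|$.

*Case $0<y^2\le1/5$.* Expanding in powers of $z$ gives

$$y^{-1}\operatorname{Im}\big(z^4W(1/z)\big)\ge4t^3-4ty^2-(3t^2-y^2)-2t-1-T. \tag{11}$$

For $\theta\ge0$ we have $|\sin\theta|\le\sin\theta+2(\theta/\pi)^3\mathbf 1\{\theta>\pi\}$. Here $\varphi\le y/1.54<0.3$, so $k\varphi>\pi$ requires $k\ge11$. Also,

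$$\sum_{k\ge1}R^{-k}\sin k\varphi=\frac{y}{(t-1)^2+y^2},\qquad \sum_{k\ge11}k^3(1.54)^{-k}<75.$$

The second bound holds because the first term is below $11.6$ and successive ratios are below $0.844$. Therefore

$$T\le\frac1{(t-1)^2+y^2}+\frac{150\,y^2}{(1.54\pi)^3}\le\frac1{(t-1)^2+y^2}+\frac32y^2.$$

The right side of (11) is thus at least

$$4t^3-3t^2-2t-1-\big(4t+\tfrac12\big)y^2-\frac1{(t-1)^2+y^2}.$$

This is increasing in $t\ge z^*$. At $t=z^*$, using $\psi(z^*)=0$, it equals

$$y^2\left[\frac1{(z^*-1)^2\big((z^*-1)^2+y^2\big)}-4z^*-\frac12\right]\ge y^2(6.9-6.7)>0.$$

This is a contradiction.

*Case $1/5<y^2<1.63$.* From $|\sin k\varphi|\le k\sin\varphi$ we get $T\le(R-1)^{-2}$. Hence

$$y^{-1}\operatorname{Im}\big(z^3W(1/z)\big)\ge3t^2-2t-1-y^2-\big(\sqrt{t^2+y^2}-1\big)^{-2}.$$

The right side is increasing in $t$ and concave in $y^2$. At $t=1.54$, it exceeds $0.08$ for $y^2=1/5$ and exceeds $0.4$ for $y^2=1.63$. So it is positive throughout, which is again a contradiction. ∎

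The next lemma shows that, for polynomials, (3) is the only further restriction imposed by regularity.

**LEMMA 4.6.** *Let $W(u)=1+\sum_{k=1}^dw_ku^k$ with $w_k\in[-1,1]$ and $W(\gamma)>0$. There is a regular instance with $4d+1$ states, uniform $\mu$ and $\rho=1/2$, whose marginal state $x$ has $W_x=W$.*

PROOF. The states are $x$ and the triples $(b,k,\pm)$, with $b\in\{0,1\}$ and $1\le k\le d$. Put $p_{0,k}=(1+w_k)/2$ and $p_{1,k}=(1-w_k)/2$. To *enter layer $(b,k)$* means to move to $(b,k,-)$ with probability $p_{b,k}$, and to $(b,k,+)$ otherwise. The transitions are as follows.

- From $x$, action $b$ enters layer $(b,1)$.
- From $(b,k,\pm)$ with $k<d$, both actions enter layer $(b,k+1)$.
- From $(b,d,\pm)$, both actions draw the next state from a fixed distribution $\nu$ with $\nu(x)>1/2$.

Passive rewards are zero. The active rewards at the states $(b,k,\pm)$ are distinct numbers within $\eta<1/2$ of $\pm1$.

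For $s\ne x$ the action does not affect the transition, so $g_s(\lambda)=r(s,1)-\lambda$. Started from $x$, both actions lead to the law $\nu$ at time $d+1$. Writing $E_b$ for expectation along the path $(s_k)$ after first action $b$, we get

$$g_x(\lambda)=r(x,1)-\lambda+\sum_{k=1}^d\gamma^k(E_1-E_0)\max\{r(s_k,1),\lambda\}.$$

Choose $r(x,1)$ so that $g_x(0)=0$. For $\eta=0$, the slope of $g_x$ would be $-W(\gamma)$ on $(-1,1)$ and $-1$ outside. For small $\eta>0$, the function changes uniformly by $O(\eta)$, and it still equals $-W(\gamma)\lambda$ on $[-1/2,1/2]$. Its only zero is therefore 0.

So the project is indexable, $\lambda^*(x)=0$, and the numbers $g_s(0)$ are distinct. The set $B$ consists of the minus states, and (2) gives $W_x=W$.

Finally, $m=m^\circ+\frac4{4d+1}\nu$, where $m^\circ$ is the contribution of the states outside the last layers. Since $p_{0,k}+p_{1,k}=1$, the measure $m^\circ$ is split equally between plus and minus states. As $\nu(x)>1/2$, each of these two sets has $m$-mass below $1/2$. Thus $x$ is marginal and (G2) holds. Choosing $\nu$ outside finitely many hyperplanes gives (G1). ∎

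PROOF OF PROPOSITION 3.3. The first assertion follows from (3) and Lemma 4.5.

For the second, let $\chi(z)=z^4-z^3-z^2-z+(z-1)^{-1}$. Since $\chi'=\psi$, the function $\chi$ has its strict minimum on $(1,\infty)$ at $z^*$, where $\chi(z^*)=-0.0875\ldots$. Given $\gamma>\gamma^*$, choose $w\in(-1,1)$ with $\chi(z^*)<-w<\chi(1/\gamma)$, and set

$$W(u)=1-u-u^2-u^3+wu^4+u^5+\dots+u^d. \tag{12}$$

As $d\to\infty$, $z^4W(1/z)\to\chi(z)+w$. So $W(\gamma^*)<0<W(\gamma)$ for large $d$. Since $W(0)=1$, there is a zero in $(0,\gamma^*)$, which lies in the interior of $\mathbb D_\gamma$. Now apply Lemma 4.6. ∎

PROOF OF PROPOSITION 3.4. The normal equations say that the temporal difference has mean zero given $(S^1,A^1)$. The calculation in Lemma 4.1 turns them into $\Pi Q_{k+1}=\Pi F(Q_k)$, so the first assertion follows from (8).

For $\gamma>1/2$, take $w_k=(-1)^{k+1}$ in Lemma 4.6. Then $W(\gamma)>1$, while $W(-\gamma)=1-\gamma-\dots-\gamma^d<0$ for large $d$. So $W$ has a zero in $(-\gamma,0)$. By Lemma 4.4, $L_\infty$ has an eigenvalue of modulus greater than 1. The same is then true of $L_N$ for large $N$. ∎

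## 5. EXAMPLES

**The restart problem.** In the benchmark of [4], the states are $0,\dots,4$. Activation earns nothing and returns the project to 0. Passivity earns $0.9^{s+1}$ and moves it to $\min\{s+1,4\}$ with probability $0.9$, and to 0 otherwise. Since $\tau_1=0$, AQL converges a.s. for all $N$, $M$, $\mu$ and $\gamma$.

Consider the closed set of tables with $Q(\cdot,1)$ constant and $Q(\cdot,0)$ nonincreasing. The operator $F$ preserves this set and makes $Q(\cdot,0)$ strictly decreasing. Hence $\Delta_{\bar Q}$ is strictly increasing, which is the Whittle order for this problem [5]. On this benchmark the decomposition alone is enough: a table of ten numbers, trained on the total reward, recovers Whittle's policy.

**Rested projects.** Let $P_0=I$, and let $T$ be the time needed to reach $B$ from $x$ under activation. Then $w_k=-\Pr(T=k)$, so $|W_x(u)-1|\le|u|$. Every regular rested instance falls under case (a) of Proposition 3.2, for every $\gamma$.

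**Failure at $\gamma=0.8$.** In (12), take $w=0$ and $d=8$. Then $W(0.8)=0.0153\ldots>0$ and $W(0.65)=-0.0747\ldots<0$. Lemma 4.6 gives an indexable project with 33 states. Take uniform sampling, $\sigma>0$ and $M=N/2$ with $N$ large and even. Then standard Q-learning with additive features almost surely stays bounded and never converges, for every admissible sequence of steps.

## 6. CONCLUSIONS

For identical, independently sampled projects, the additive structure keeps Q-learning bounded and makes it generate its own subsidy. In regular instances with many projects, its equilibrium is essentially one of QWI's tables. The convergence result for QWI [4, 5] needs only indexability, which constrains $W_x$ through its sign at $\gamma$. Stability of AQL depends on the zeros of $W_x$ in the disc with diameter $[0,\gamma]$. Indexability excludes such zeros exactly when $\gamma\le\gamma^*$.

For $1/2\le\gamma\le\gamma^*$ we have proved local stability and convergence with positive probability. We do not know whether convergence is always almost sure in this range. The behaviour of AQL along a single trajectory, where the states of the projects are dependent, also remains open.

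## 7. REFERENCES

[1] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25A:287–298, 1988.

[2] R.R. Weber and G. Weiss. On an index policy for restless bandits. *Journal of Applied Probability*, 27:637–648, 1990.

[3] N. Gast, B. Gaujal and C. Yan. Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064, 2020.

[4] F. Robledo, V. Borkar, U. Ayesta and K. Avrachenkov. QWI: Q-learning with Whittle index. *ACM SIGMETRICS Performance Evaluation Review*, 49(2):47–50, 2022.

[5] F. Robledo Relaño, V. Borkar, U. Ayesta and K. Avrachenkov. Tabular and deep learning for the Whittle index. arXiv:2406.02057, 2024.

[6] K. Avrachenkov and V.S. Borkar. Whittle index based Q-learning for restless bandits with average reward. arXiv:2004.14427, 2020.

[7] P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.

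[8] J. Wang, Z. Ren, B. Han, J. Ye and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

[9] S. Chen and T. Peng. Multi-agent Markov entanglement. arXiv:2506.02385, 2025.

[10] B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Annals of Mathematics*, 142:611–625, 1995.

[11] F. Beaucoup, P. Borwein, D.W. Boyd and C. Pinner. Multiple roots of $[-1,1]$ power series. *Journal of the London Mathematical Society*, 57:135–147, 1998.

[12] J. Niño-Mora. Dynamic priority allocation via restless bandit marginal productivity indices. *TOP*, 15:161–198, 2007.

[13] V.S. Borkar and S.P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 38:447–469, 2000.

[14] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32:395–427, 1996.

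[15] F. Beaucoup, P. Borwein, D.W. Boyd and C. Pinner. Power series with restricted coefficients and a root on a given ray. *Mathematics of Computation*, 67:715–736, 1998.
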